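# The exact cost of learning the prior in empirical partially Bayes testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical partially Bayes methods, such as limma, test $n$ normal means after learning a prior for the variances from the sample variances. Ignatiadis and Sen showed that the oracle conditional p-values can be estimated at the rate $(\log n)^{5/2}/\sqrt n$ when the degrees of freedom $\nu\ge2$ are fixed and the variances lie in a known interval $[L,U]$. We determine how far this can be improved under the same assumptions. For rules that learn the prior from the sample variances alone, the minimax rate is $(\log n)^{1/4}/\sqrt n$, both for the p-values and for their conditional type-I error. We also find the exact constants, which involve the arithmetic–geometric mean of $1/L$ and $1/L-1/U$. If at most $n^\beta$ means are nonzero, $\beta<1/2$, then reusing the test statistics improves the minimax rate for the p-values to $\sqrt{\log\log n/n}$. Finally, the sample variances suffice to calibrate all $n$ conditional tests simultaneously, as $n\to\infty$ and uniformly over priors, if and only if $U\le 2L$.

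## 1 Introduction

Consider testing $H_i:\mu_i=0$, $i=1,\dots,n$, in the model

$$\sigma_i^2\overset{\rm iid}{\sim}G,\qquad (Z_i,S_i^2)\mid\sigma_i^2\ \overset{\rm ind}{\sim}\ \mathcal N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu .\tag{1}$$

The means are fixed, and only the nuisance parameters have a prior. An analyst who knew $G$ would follow Cox (1975) and report

$$P_G(Z_i,S_i^2),\qquad\text{where}\quad P_G(z,s^2):=\mathbb E_G\big[2\bar\Phi(|z|/\sigma)\mid S^2=s^2\big]$$

and $\bar\Phi$ is the standard normal survival function. Limma (Smyth, 2004) estimates $G$ parametrically. Ignatiadis and Sen (2025), henceforth IS, use the nonparametric maximum likelihood estimator (NPMLE).

Throughout, $\nu\ge2$ is a fixed integer and $G$ belongs to the class $\mathcal G$ of distributions on a known interval $[L,U]$, with $0<L<U<\infty$. In this setting IS bound two errors by $(\log n)^{5/2}/\sqrt n$: the error of the estimated p-values (their Theorem 13), and the error in their size conditional on $\mathbf S=(S_1^2,\dots,S_n^2)$ (their Proposition 15). We ask what the best possible errors are.

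A *rule* is a collection of $[0,1]$-valued statistics $\widehat P_1,\dots,\widehat P_n$. We call it *separated* if $\widehat P_i=Q_i(|Z_i|;\mathbf S)$ with $Q_i$ non-increasing in its first argument. A separated rule learns from $\mathbf S$ and tests with $Z_i$, which is the division of labor advocated in IS (Remark 16). Limma and the NPMLE rule are both separated. We obtain three conclusions.

**The exact risk.** The best separated rule has error asymptotic to an explicit constant times $(\log n)^{1/4}/\sqrt n$ (Theorem 1). The lower bound holds in every neighborhood of every prior in $\mathcal G$. For the p-values, the minimax constant is unchanged when the variances are fixed (Theorem 1*).

**The price of separation.** With at most $n^\beta$ signals, $\beta<1/2$, separated rules lose an unbounded factor: the minimax rate over all rules is $\sqrt{\log\log n/n}$ (Theorem 5). The parametric rate is out of reach even if all means are known to vanish.

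**Simultaneous calibration.** The conditional guarantee of IS concerns one unit at a time. A separated rule can be consistent for all units at once, uniformly over $\mathcal G$, exactly when $U\le2L$ (Theorem 6).

### 1.1 Related work

The analysis of IS has been extended in several directions. Nandy, Ling and Ignatiadis (2026, Theorem 8) treat limma-trend and retain the term $(\log n)^{5/2}/\sqrt n$. Zhang (2026) extends the underlying Hellinger bound to general exponential families. Lower bounds for conditional distributions and quantiles in Gaussian *location* models appear in Ling et al. (2026) and Xie (2026). We know of no earlier lower bound for the p-values in model (1). Ignatiadis and Roquain (2026) learn the variance prior from uncentered sums of squares to obtain finite-sample false discovery rate control. Theorem 5 shows that these statistics also improve the rate of estimation.

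Several of our tools are borrowed. Pairing a linear estimator with a locally asymptotically normal submodel is the classical route to sharp constants over analytic classes (Golubev and Levit, 1996). The factor $(\log n)^{1/4}$ also occurs in the $L^2$ error for Gaussian location mixture densities (Kim, 2014). Polyanskiy and Wu (2021) prove empirical Bayes lower bounds by perturbing a prior in logarithmically many directions. Our estimator projects onto a model space (Garcia, Mashreghi and Ross, 2016), with exponents distributed as in Zolotarev's problem (see Beckermann and Townsend, 2017). The logarithm in Theorem 5 has the same origin as in Wicksell's problem (Groeneboom and Jongbloed, 1995). A variance ratio of two is also critical in sparse mixture detection (Cai, Jeng and Jin, 2011).

## 2 The minimax risk of empirical partially Bayes p-values

### 2.1 Main result

We measure the error of the p-values by

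$$\mathcal R_n(\widehat P;G,\boldsymbol\mu):=\frac1n\sum_{i=1}^n\mathbb E_{G,\boldsymbol\mu}\big|\widehat P_i-P_G(Z_i,S_i^2)\big|.$$

For a separated rule and $\zeta\in(0,1)$, the conditional miscalibration of unit $i$ is

$$\Delta_i(\zeta):=\sup_{t\in[0,\zeta]}\big|\mathbb P_{G,\mu_i=0}[\widehat P_i\le t\mid\mathbf S]-t\big|.$$

Let $p_G$ be the marginal density of the sample standard deviation $S_i$, and let $\mathrm{AGM}$ denote the arithmetic–geometric mean. Put

$$r_n:=\frac{(\log n)^{1/4}}{\sqrt n},\qquad M:=\mathrm{AGM}\Big(\frac1L,\frac1L-\frac1U\Big),\qquad \mathfrak c(G):=\frac2\pi\Big(\frac{\nu M}{2\pi}\Big)^{1/4}\int_0^\infty\!\sqrt{p_G(s)}\,ds .$$

By dominated convergence $\mathfrak c$ is weakly continuous, so it has a maximum $\mathfrak c^*$ on $\mathcal G$.

**Theorem 1.**

*a. For every $G_0\in\mathcal G$, every weak neighborhood $\mathcal O\subset\mathcal G$ of $G_0$, every $\zeta\in(0,1)$ and every sequence of separated rules,*

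$$\liminf_{n\to\infty}\sup_{G\in\mathcal O}\frac{\mathcal R_n(\widehat P;G,\mathbf 0)}{r_n}\ge\frac{\mathfrak c(G_0)}2,\qquad \liminf_{n\to\infty}\sup_{G\in\mathcal O}\frac1n\sum_{i=1}^n\frac{\mathbb E_G\Delta_i(\zeta)}{r_n}\ge\zeta\,\mathfrak c(G_0).$$

*b. There is a sequence of separated rules, depending only on $(\nu,L,U)$, such that for every $\zeta\in(0,1)$, uniformly in $G\in\mathcal G$, $\boldsymbol\mu\in\mathbb R^n$ and $i$,*

$$\mathbb E_{G,\boldsymbol\mu}\big|\widehat P_i-P_G(Z_i,S_i^2)\big|\le\Big\{\frac{\mathfrak c(G)}2+o(1)\Big\}r_n,\qquad \mathbb E_G\Delta_i(\zeta)\le\{\zeta\,\mathfrak c(G)+o(1)\}r_n .$$

*In particular, the two minimax risks over separated rules are asymptotic to $\mathfrak c^*r_n/2$ and $\zeta\mathfrak c^*r_n$.*

The proof is in Supplement C. The constant supports the view of IS that the lower bound on the variances matters more than the upper bound. For a fixed prior, $\mathfrak c(G)$ stays bounded as $U\to\infty$, since $M\uparrow1/L$. It diverges like $L^{-1/4}$ as $L\to0$.

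**Remark 2.** Theorem 13 of IS concerns $\max_i\mathbb E|\widehat P_i\wedge\zeta-P_G(Z_i,S_i^2)\wedge\zeta|$ for arbitrary $\boldsymbol\mu$. For every rule, separated or not, and every $\zeta\in(0,1]$, the supremum of this quantity over $G$ and $\boldsymbol\mu$ is at least $\{\zeta^2\mathfrak c^*/2-o(1)\}r_n$. See Supplement C.2.

### 2.2 An Eddington/Tweedie-type formula without the extra degree of freedom

Write $a=\nu/2$, $V_i=aS_i^2$, $\tau=1/\sigma^2$, $\tau_0=1/U$ and $\tau_1=1/L$. From now on we use $v=as^2$ as the second argument of $P_G$. The density of $V_i$ is

$$f_G(v)=v^{a-1}g_G(v),\qquad g_G(v):=\mathbb E_G[\tau^ae^{-\tau v}]/\Gamma(a).$$

**Proposition 3.** *Let $N_G(z,v):=P_G(z,v)g_G(v)$. For $z\ne0$,*

$$N_G(z,v)=\int k_z(w)\,g_G(v+w)\,dw,\qquad k_z(w):=\frac{|z|\,\mathbf 1(w>z^2/2)}{\pi w\sqrt{2w-z^2}},\tag{2}$$

*and $k_z$ is a probability density.*

*Proof.* The formula of Craig (1991) reads $2\bar\Phi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta$ for $x\ge0$. Substituting $w=z^2/(2\sin^2\theta)$ gives $2\bar\Phi(|z|\sqrt\tau)=\int k_z(w)e^{-\tau w}dw$ for $\tau\ge0$. Multiply by $\tau^ae^{-\tau v}/\Gamma(a)$ and take expectations. ∎

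The corresponding formula of IS (Proposition 11) involves the marginal density with $\nu+1$ degrees of freedom, whereas (2) involves only the observed one. Its numerator is an average of $g_G$, so the leading error comes from the denominator $g_G(v)$.

### 2.3 An optimal rule

Our rule estimates $g_G$ by projecting onto $d\asymp\log n$ exponentials.

> **Algorithm 1.** *Input:* the data, a unit $i$, a tilt $c\in(0,\tau_0/2)$ and a dimension $d$. Put $A=\tau_0-c$, $B=\tau_1-c$ and $m=\lceil a-1\rceil$.
>
> 1. Let $\lambda_j$ be the $(j-\frac12)/d$ quantile of the density proportional to $\{(x^2-A^2)(B^2-x^2)\}^{-1/2}$ on $[A,B]$. Let $K$ be the kernel of the orthogonal projection of $L^2(0,\infty)$ onto $\mathrm{span}\{e^{-\lambda_jw}:j\le d\}$.
> 2. Set $\hat g(v)=v^{-m}e^{-cv}\hat h(v)$, where
> $$\hat h(v)=\frac1{n-1}\sum_{j\ne i}K(v,V_j)\,V_j^{m+1-a}e^{cV_j}\,\mathbf 1(V_j\le U\log n).$$
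> Define $\widehat N$ by plugging $\hat g$ into (2).
> 3. Let $\widetilde P(z,v)$ be the point of $[2\bar\Phi(|z|/\sqrt L),2\bar\Phi(|z|/\sqrt U)]$ nearest to $\widehat N(z,v)/\hat g(v)$, or the upper endpoint if $\hat g(v)\le0$.
> 4. Report $\widehat P_i=Q(Z_i,V_i)$, where $Q(z,v)=\sup_{z'\ge|z|}\widetilde P(z',v)$.

The variance of $\hat g(v)$ is governed by $\sum_j\lambda_j$, and its bias by a logarithmic potential of the $\lambda_j$. Balancing the two produces a complete elliptic integral, and hence $M$.

The calibration bound sharpens the false discovery rate (FDR) guarantee in Theorem 17 of IS, by their leave-one-out argument.

**Corollary 4.** *Apply the Benjamini–Hochberg procedure at level $\alpha\in(0,1)$ to the p-values of Theorem 1b. Suppose that there are $n_0$ nulls, and that fewer than $nb_n$ rejections occur with probability at most $\eta_n$. Then*

$$\mathrm{FDR}\le\alpha n_0/n+\{\alpha\,\mathfrak c(G)+o(1)\}\,r_n/b_n+\eta_n .$$

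*Proof.* Let $R_i$ be the number of rejections after replacing $\widehat P_i$ by $0$. When there are at least $nb_n$ rejections, the false discovery proportion is $\sum_{i:\mu_i=0}\mathbf 1(\widehat P_i\le\alpha R_i/n,\ R_i\ge nb_n)/R_i$. Given $\mathbf S$, $R_i$ is independent of $Z_i$. So the $i$th term has mean at most $\alpha/n+\mathbb E\Delta_i(\alpha)/(nb_n)$. ∎

## 3 The compound setting

Now fix $\boldsymbol\sigma$ with all $\sigma_i^2\in[L,U]$, and let $G(\boldsymbol\sigma)$ be the empirical distribution of the $\sigma_i^2$. Define $\mathcal R_n(\widehat P;\boldsymbol\sigma,\boldsymbol\mu)$ as before, with target $P_{G(\boldsymbol\sigma)}$ and with expectations taken for fixed $\boldsymbol\sigma$.

**Theorem 1\*.** *With the infimum taken over separated rules,*

$$\inf_{\widehat P}\sup_{\boldsymbol\sigma,\boldsymbol\mu}\mathcal R_n(\widehat P;\boldsymbol\sigma,\boldsymbol\mu)=\{\mathfrak c^*/2+o(1)\}\,r_n .$$

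Thus the randomness of the variances contributes nothing at first order. See Supplement C.3 for the proof.

## 4 Two further limits

### 4.1 The price of avoiding double use of the data

For a null unit, $\nu S_i^2+Z_i^2$ has $\nu+1$ degrees of freedom. Both $N_G$ and $g_G$ are integrals of its density, so the pointwise density estimation behind Theorem 1 can be avoided when almost all units are null.

**Theorem 5.** *Fix $\beta\in[0,1/2)$. With the infimum taken over all rules,*

$$\inf_{\widehat P}\ \sup_{G\in\mathcal G}\ \sup_{\#\{i:\mu_i\ne0\}\le n^\beta}\mathcal R_n(\widehat P;G,\boldsymbol\mu)\ \asymp\ \sqrt{\frac{\log\log n}{n}} .$$

*The lower bound holds already for $\boldsymbol\mu=\mathbf 0$.*

The proof is in Supplement D.1. Since Theorem 1a also holds at $\boldsymbol\mu=\mathbf 0$, every separated rule is rate-suboptimal for this loss over these sparse classes.

### 4.2 Calibrating all tests at once

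Proposition 15 of IS bounds $\max_i\mathbb E\Delta_i(\zeta)$. Whether the maximum can be moved inside the expectation depends only on $U/L$.

**Theorem 6.** *Fix $\zeta\in(0,1)$ and let $\mathcal D_n:=\inf_{\widehat P}\sup_{G\in\mathcal G}\mathbb E_G[\max_i\Delta_i(\zeta)]$, with the infimum taken over separated rules. If $U\le2L$, then $\mathcal D_n\to0$. If $U>2L$, then $\liminf_n\mathcal D_n>0$.*

When $U>2L$, a rare group of units with variance $U$ can account for the largest sample variance without being reliably detectable. When $U\le2L$, the posterior at the largest sample variance can be extrapolated from the smaller ones. See Supplement D.2.

## 5 Discussion

Under the assumptions of IS, the exponent $5/2$ of the logarithm can be lowered to $1/4$ and no further. The optimal rule is not the NPMLE, and we do not know whether the NPMLE attains this rate. Our lower bounds concern additive p-value error and two-sided conditional calibration. They do not restrict marginal FDR control, which is possible in finite samples (Ignatiadis and Roquain, 2026). The sharp constant in Theorem 5 and the rate in Theorem 6 for $U\le2L$ remain open.

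---

# Supplement

## A Notation and a ratio inequality

Constants in $\lesssim$ may depend on $\nu,L,U$ and on fixed tuning parameters, but not on $n,G,\boldsymbol\mu$ or $i$. Norms are taken on $(0,\infty)$ unless stated otherwise. We often drop the subscript $G$, and we write

$$\varrho(v):=\frac1{\pi\sqrt v},\qquad J(G):=\sqrt{\frac2\pi}\int_0^\infty\!\sqrt{\varrho(v)f_G(v)}\,dv .$$

Substituting $v=as^2$ gives $J(G)=\frac2\pi a^{1/4}\int\sqrt{p_G}$, so

$$\mathfrak c(G)=(M/\pi)^{1/4}J(G).\tag{S1}$$

**Lemma S1.** *Let $g>0$ and $p=N/g\in[p_-,p_+]\subset[0,1]$. Given real $\widehat N,\hat g$, let $\tilde p$ be the point of $[p_-,p_+]$ nearest to $\widehat N/\hat g$ if $\hat g>0$, and let $\tilde p=p_+$ otherwise. Then $g|\tilde p-p|\le|\widehat N-N|+\tilde p\,|\hat g-g|$.*

*Proof.* We have $g(\tilde p-p)=(\tilde p\hat g-\widehat N)+(\widehat N-N)-\tilde p(\hat g-g)$. If $\hat g>0$, then $(\tilde p\hat g-\widehat N)(\tilde p-p)\le0$, and the claim follows. If $\hat g\le0$, then $g|\tilde p-p|\le\tilde pg\le\tilde p|\hat g-g|$. ∎

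## B Properties of exponential sums

Fix $0<A<B$ and define

$$\omega(dx):=\frac{\mathbf 1(A<x<B)\,dx}{\pi\sqrt{(x^2-A^2)(B^2-x^2)}},\qquad \kappa:=\frac{\pi}{2\,\mathrm{AGM}(B+A,B-A)} .$$

Let $\lambda_j$ be the $(j-\frac12)/d$ quantile of $\omega/|\omega|$, where $|\omega|$ is the total mass. Put $T:=2\sum_{j\le d}\lambda_j$. Since $\int x\,\omega(dx)=1/2$, we have $T\sim d/|\omega|$ and $T^{-1}\sum_j\delta_{\lambda_j}\to\omega$ weakly as $d\to\infty$.

Let $e_\lambda(w)=e^{-\lambda w}$ and $E=\mathrm{span}\{e_{\lambda_j}\}$. Let $\Pi$ be the orthogonal projection onto $E$, with kernel $K$.

**Lemma S2.** *As $d\to\infty$, the following hold.*

*A. Every $\phi=\sum_jc_je_{\lambda_j}$ satisfies $\|\phi\|_\infty\le\sqrt T\|\phi\|_2$ and $\sum_j|c_j|\le e^{(\kappa+o(1))T}\|\phi\|_2$.*

*B. For a fixed integer $m\ge0$, $\ \sup_{\lambda\in[A,B]}\|(I-\Pi)(w^me_\lambda)\|_\infty\le e^{-(\kappa-o(1))T}$.*

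*C. For all $s>0$, $\ \int_0^\infty K(v,v)e^{-sv}dv\le\sqrt{T/(\pi s)}=\sqrt T\int_0^\infty\varrho(v)e^{-sv}dv$.*

*D. For each $v>0$ there are unit vectors $u\in E$ with $T^{-1/4}u(v)\to\sqrt{\varrho(v)}$ and such that, for every $\delta>0$, $u(w)\mathbf 1(|w-v|>\delta)\to0$ uniformly and in $L^2$.*

*E. $K(v,v)/\sqrt T\to\varrho(v)$ in $L^1(e^{-v}dv)$. If this convergence holds at a point $v$ along a subsequence, then $K(v,w)^2dw/K(v,v)\to\delta_v$ weakly along that subsequence.*

*Proof.* **Step 1: a formula for the projection.** Let $\mathcal B(p)=\prod_j(p-\lambda_j)/(p+\lambda_j)$. By partial fractions, $\mathcal B-1$ is the Laplace transform of some $b\in E$. Since $\langle b,e_{\lambda_j}\rangle=-1$, we have $\langle b,\phi\rangle=-\phi(0)$ on $E$. Therefore

$$\|b\|_2^2=-b(0)=\lim_{p\to\infty}p\{1-\mathcal B(p)\}=T .$$

Left shifts are contractions that preserve $E$, so the first claim in A follows. (This inequality is classical; see Borwein, Erdélyi and Zhang, 1994.)

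The map $\mathcal U\phi=\phi+b*\phi$ multiplies Laplace transforms by $\mathcal B$. By the Paley–Wiener theorem it is an isometry onto the functions whose transforms vanish at every $\lambda_j$, that is, onto $E^\perp$. Hence

$$I-\Pi=\mathcal U\mathcal U^*,\qquad \mathcal U^*\phi(w)=\phi(w)+\int_0^\infty b(y)\phi(w+y)\,dy,\qquad\|\mathcal U\phi\|_\infty\le\|\phi\|_\infty+\sqrt T\|\phi\|_2 .\tag{S2}$$

In particular, for $\operatorname{Re}p>0$,

$$(I-\Pi)e_p=\mathcal B(p)\,\mathcal Ue_p,\qquad\|\Pi e_p\|_2^2=\frac{1-|\mathcal B(p)|^2}{2\operatorname{Re}p}.\tag{S3}$$

**Step 2: the potential of $\omega$.** Let $\Gamma(p,x)=\log|(x+p)/(x-p)|$. We claim that

$$\int\Gamma(\lambda,x)\,\omega(dx)=\kappa\qquad\text{for all }\lambda\in[A,B].\tag{S4}$$

In the upper half-plane, the function $W(p)=\int\log\frac{x+p}{x-p}\,\omega(dx)$ has $W(0)=0$ and

$$W'(p)=\frac1\pi\int_{A^2}^{B^2}\frac{dy}{(y-p^2)\sqrt{(y-A^2)(B^2-y)}}=\{(A^2-p^2)(B^2-p^2)\}^{-1/2}.$$

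The boundary values of $W'$ on $(A,B)$ are purely imaginary. So on $[A,B]$,

$$\operatorname{Re}W=\int_0^AW'(p)\,dp=\int_0^{\pi/2}(B^2-A^2\sin^2\theta)^{-1/2}d\theta .$$

By Gauss's formula this equals $\pi/\{2\,\mathrm{AGM}(B,\sqrt{B^2-A^2})\}=\kappa$.

**Step 3: parts A and B.** Apply (S3) to the system with $\lambda_j$ removed. It shows that the distance from $e_{\lambda_j}$ to the span of the other exponentials is $(2\lambda_j)^{-1/2}\exp\{-\sum_{l\ne j}\Gamma(\lambda_j,\lambda_l)\}$. The product of this distance and $|c_j|$ is at most $\|\phi\|_2$.

The function $\Gamma(\lambda_j,\cdot)\ge0$ decreases away from $\lambda_j$, and consecutive nodes enclose mass $|\omega|/d$. By (S4), $\sum_{l\ne j}\Gamma(\lambda_j,\lambda_l)\le\kappa d/|\omega|\sim\kappa T$. This proves A.

For B, fix $\varepsilon>0$. By (S4) and Dini's theorem, for large $\ell$ the continuous function $p\mapsto\int\min\{\Gamma(p,x),\ell\}\,\omega(dx)$ exceeds $\kappa-\varepsilon$ on a compact complex neighborhood of $[A,B]$. By weak convergence of the nodes, $|\mathcal B(p)|\le e^{-(\kappa-2\varepsilon)T}$ on this neighborhood for large $d$. Now use (S2), (S3) and Cauchy's estimate for the $m$th derivative in $p$.

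**Step 4: part C.** Apply Plancherel's theorem to each element of an orthonormal basis of $E$, and use (S3):

$$\int_0^\infty K(v,v)e^{-sv}dv=\frac1{2\pi s}\int_{\mathbb R}\big\{1-|\mathcal B(s/2+iy)|^2\big\}\,dy .$$

Moreover,

$$|\mathcal B(s/2+iy)|^{-2}=\prod_j\Big(1+\frac{2s\lambda_j}{(s/2-\lambda_j)^2+y^2}\Big)\le e^{sT/y^2}.$$

Since $\int_{\mathbb R}(1-e^{-sT/y^2})\,dy=2\sqrt{\pi sT}$, part C follows.

**Step 5: part D.** Take a smooth, even, nonzero $\chi\ge0$ with compact support in $\{0<|y|<v^{-1/2}\}$. Put $\psi(x)=\frac1{2\pi}\int\chi(y)e^{ixy}dy$ and $\phi(w)=\psi(\sqrt T(w-v))$. Because $\mathcal U^*e^{iyw}=\mathcal B(-iy)e^{iyw}$,

$$\mathcal U^*\phi(w)=\frac{(-1)^d}{2\pi}\int\chi(y)e^{i\sqrt T\Psi(y)}dy,\qquad\Psi(y)=y(w-v)+\frac2{\sqrt T}\sum_j\arctan\frac{\sqrt Ty}{\lambda_j}.$$

Here

$$\Psi'(y)=w-v+\sum_j\frac{2\lambda_j}{T}\cdot\frac1{y^2+\lambda_j^2/T},$$

and the weights $2\lambda_j/T$ sum to one. On the support of $\chi$ and for large $d$, we therefore have $\Psi'\ge w+\delta_0$ for some $\delta_0>0$, while $\Psi''$ and $\Psi'''$ are bounded. Two integrations by parts give $|\mathcal U^*\phi(w)|\lesssim T^{-1}(1+w)^{-2}$. By (S2),

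$$\|\phi-\Pi\phi\|_2\lesssim T^{-1},\qquad\|\phi-\Pi\phi\|_\infty\lesssim T^{-1/2}.$$

Also, $\|\phi\|_2\sim T^{-1/4}\|\psi\|_{L^2(\mathbb R)}$ and $\psi$ is a Schwartz function. So $u=\Pi\phi/\|\Pi\phi\|_2$ is localized as required, and

$$\frac{u(v)^2}{\sqrt T}\to\frac{(\int\chi)^2}{2\pi\int\chi^2}.$$

As $\chi$ approaches the indicator of $(-v^{-1/2},v^{-1/2})$, the right side tends to $\varrho(v)$. A diagonal argument proves D.

**Step 6: part E.** By D and Cauchy–Schwarz, $\liminf K(v,v)/\sqrt T\ge\varrho(v)$ for every $v$. Together with C for $s=1$, Scheffé's argument gives the $L^1$ convergence. If $K(v,v)/\sqrt T\to\varrho(v)$, then the unit vectors $K(v,\cdot)/\sqrt{K(v,v)}$ and $u$ have inner product $u(v)/\sqrt{K(v,v)}\to1$. Their difference thus tends to zero in $L^2$, and $u^2dw\to\delta_v$. ∎

Below we always take $A=\tau_0-c$ and $B=\tau_1-c$ for some $c\in(0,\tau_0)$. Then

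$$\kappa\to\frac\pi{2M}\quad\text{as }c\to\tau_0/2.\tag{S5}$$

The upper bound in Theorem 1 approaches $\tau_0/2$ from below, and the lower bound approaches it from above.

## C Proofs for Sections 2 and 3

### C.1 Proof of Theorem 1b

Fix $c\in(0,\tau_0/2)$ and $\varepsilon>0$. Run Algorithm 1 with $d$ chosen so that $\kappa T\sim(\frac12+\varepsilon)\log n$. Put

$$t_n=T^{1/4}/\sqrt n,\qquad h(v)=v^me^{cv}g(v),\qquad\xi=\hat h-h .$$

**Step 1: bias and variance.** The function $h$ is a mixture of the functions $w^me_\lambda$, $\lambda\in[A,B]$, with bounded total mass. We have

$$\mathbb E\xi=-(I-\Pi)h-\Pi\{h\mathbf 1_{(U\log n,\infty)}\},\qquad \|h\mathbf 1_{(U\log n,\infty)}\|_2\lesssim(\log n)^mn^{-(1-cU)}.$$

Since $cU<1/2$, parts A and B of Lemma S2 give $\|\mathbb E\xi\|_\infty\lesssim n^{-1/2-\eta}$ for some $\eta>0$. After decreasing $\eta$, the weights $W_j=V_j^{m+1-a}e^{cV_j}\mathbf 1(V_j\le U\log n)$ also satisfy $W_j\lesssim n^{1/2-\eta}$. For any $\phi\in L^2$,

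$$\mathbb E[\phi(V_j)^2W_j^2]\le\int\phi^2q,\qquad q(w):=w^{2m+1-a}e^{2cw}g(w)\lesssim1.\tag{S6}$$

Hence $\mathbb E\|\hat h-\mathbb E\hat h\|_2^2\lesssim d/n$, and Lemma S2A gives

$$\mathbb E\|\xi\|_\infty^2\lesssim T^2/n.\tag{S7}$$

**Step 2: the denominator.** Let $X_n(v)=t_n^{-1}v^{a-1}\mathbb E|\hat g(v)-g(v)|$. We claim that, uniformly in $G$,

$$\int_0^\infty X_n(v)\,dv\le J(G)+o(1).\tag{S8}$$

By compactness it suffices to consider a subsequence along which the priors converge weakly to some $G_\infty$. By Lemma S2E we may also assume that $K(v,v)/\sqrt T\to\varrho(v)$ almost everywhere.

At such a point $v$, (S6) and Lemma S2E give $\limsup t_n^{-2}\operatorname{Var}\hat h(v)\le\varrho(v)q_{G_\infty}(v)$. The independent terms of $\hat h(v)$ are each $O(Tn^{-1/2-\eta})=o(t_n)$. Lindeberg's theorem and uniform integrability therefore yield

$$\limsup X_n(v)\le v^{a-1-m}e^{-cv}\sqrt{\tfrac2\pi\varrho(v)q_{G_\infty}(v)}=\sqrt{\tfrac2\pi\varrho(v)f_{G_\infty}(v)} .$$

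To integrate this, note that for every $v$,

$$X_n(v)\lesssim v^{a-1-m}e^{-cv}\big[1+\{K(v,v)/\sqrt T\}^{1/2}\big],\qquad a-1-m\in\{0,-\tfrac12\}.$$

These majorants converge in $L^1$ on compact subsets of $(0,\infty)$, so the reverse Fatou lemma applies there.

Their tails are uniformly small. Lemma S2C with $s=1/x$ gives $\int_0^xK(v,v)dv\lesssim\sqrt{Tx}$. Cauchy–Schwarz on dyadic intervals then gives $\int_0^xX_n\lesssim x^{1/4}$ for $x\le1$. Lemma S2C with $s=c$ gives $\int_x^\infty X_n\lesssim e^{-cx/2}$ for $x\ge1$. This proves (S8).

**Step 3: the numerator.** Let $D(z,v)=\sup_{z'\ge|z|}|\widehat N(z',v)-N(z',v)|$. We claim that

$$\mathbb ED(z,v)\lesssim v^{-m}e^{-cv}\,n^{-1/2}\min\big\{T,\ (1+|z|^{-1})(\log T)^{3/2}\big\}.\tag{S9}$$

We have

$$v^me^{cv}(\widehat N-N)(z',v)=\int\gamma(w)\xi(v+w)\,dw,\qquad\gamma(w)=k_{z'}(w)(1+w/v)^{-m}e^{-cw}.$$

Since $\int\gamma\le1$, the first bound in (S9) follows from (S7). For the second we may assume $|z|\ge1/T$.

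Let $Y$ be the supremum of $|\mathcal I|^{-1/2}|\int_{\mathcal I}\xi|$ over intervals $\mathcal I\subset[v,v+T]$. Rounding endpoints inward to a grid of mesh $T^{-2}$ costs at most $2\|\xi\|_\infty/T$ and leaves $O(T^6)$ intervals. For each of them, the centered statistic is an average of independent terms with variance $O(1)$ and size $O(\sqrt Tn^{1/2-\eta})$, by (S6) and Lemma S2A. Bernstein's inequality, a union bound and Step 1 give $\mathbb EY\lesssim\sqrt{\log T/n}$.

The function $\gamma$ decreases on its support. For $z'\ge|z|$, its level set $\{\gamma>\ell\}$ is an interval of length at most $\min\{\ell^{-1},(z\ell)^{-2}\}$. Write $\gamma=\int_0^\infty\mathbf 1(\gamma>\ell)\,d\ell$ on $w\le T$. Bounding the levels $\ell\le T^3$ through $Y$, and everything else through $\|\xi\|_\infty$, we get

$$v^me^{cv}D(z,v)\le Y\Big(2+\frac{3\log T}{|z|}\Big)+\|\xi\|_\infty\Big(\frac1{z^2T^3}+e^{-cT}\Big).$$

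This proves (S9).

**Step 4: conclusion.** The function $Q(\cdot,v)$ is continuous and non-increasing in $|z|$, and it lies between the clipping bounds. Lemma S1 gives

$$g(v)\,|Q(z,v)-P_G(z,v)|\le D(z,v)+Q(z,v)\,|\hat g(v)-g(v)|.\tag{S10}$$

Here we used $P_G(z',v)\le P_G(z,v)$ and $\widetilde P(z',v)\le Q(z,v)$ for $z'\ge|z|$. Note also that $(Z_i,V_i)$ is independent of $\hat g$.

*Calibration.* For $0<t\le\zeta$, the test $\widehat P_i\le t$ rejects when $|Z_i|\ge z_t$. Here $Q(z_t,V_i)=t$ and $z_t\ge z_0:=\sqrt L\,\bar\Phi^{-1}(\zeta/2)>0$. The conditional size of this test is $P_G(z_t,V_i)$. By (S8)–(S10),

$$\mathbb E\Delta_i(\zeta)\le\int v^{a-1}\big\{\mathbb ED(z_0,v)+\zeta\,\mathbb E|\hat g(v)-g(v)|\big\}dv\le\{\zeta J(G)+o(1)\}\,t_n .$$

*P-values.* Bound the right side of (S10) by $D+P_G|\hat g-g|+|Q-P_G||\hat g-g|$, and consider the three terms in turn.

- The conditional density of $Z_i$ is bounded. By (S9), the first term contributes $O((\log T)^{5/2}/\sqrt n)=o(t_n)$.
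- We have $\mathbb E[P_G(Z_i,V_i)\mid V_i]\le1/2$, because equality holds for $\mu_i=0$ and $|Z_i|$ is stochastically increasing in $|\mu_i|$. So the second term contributes at most $\{J(G)/2+o(1)\}t_n$.
- For $v$ in a compact subset of $(0,\infty)$, the third term is $O(\|\xi\|_\infty^2)$. Elsewhere the tail bounds of Step 2 apply. So it contributes $o(t_n)$.

By (S1) and (S5), $\lim_nJ(G)t_n/r_n\to\mathfrak c(G)$ uniformly in $G$ as $c\uparrow\tau_0/2$ and $\varepsilon\downarrow0$. We finish by letting $c$ and $\varepsilon$ approach these limits sufficiently slowly with $n$. One such sequence serves all $\zeta$, because $D(z_0,v)$ is monotone in $z_0$. ∎

### C.2 Proof of Theorem 1a and Remark 2

By continuity of $\mathfrak c$ we may assume that $G_0$ has an atom at $U$. Then $g_0:=g_{G_0}$ satisfies $g_0(w)\gtrsim e^{-\tau_0w}$. Fix $c\in(\tau_0/2,\tau_0)$ and $\eta\in(0,1/6)$. Choose $d$ with $\kappa T\sim(\frac12-3\eta)\log n$, and again put $t_n=T^{1/4}/\sqrt n$.

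**Step 1: a family of priors.** For $\phi\in E$ with $\|\phi\|_2\le\log n$, define

$$g_\phi(w)=g_0(w)+e^{-cw}\Big\{n^{-\eta}\sum_je^{-\lambda_jw}+n^{-1/2}\phi(w)\Big\}.\tag{S11}$$

By Lemma S2A, for large $n$ the coefficients of $n^{-1/2}\phi$ have absolute sum at most $n^{-2\eta}$. Hence $g_\phi-g_0$ is a positive combination of functions $e^{-\tau w}$ with $\tau\in[\tau_0,\tau_1]$. It is at most $2dn^{-\eta}e^{-\tau_0w}$, so $g_\phi/g_0\to1$ uniformly in $w$ and $\phi$.

It follows that $g_\phi=\Lambda_\phi g_{G_\phi}$ for some $G_\phi\in\mathcal G$, where $\Lambda_\phi\to1$ uniformly and $G_\phi\ge G_0/\Lambda_\phi$. In particular, $G_\phi\in\mathcal O$ for large $n$.

Fix $R>0$. Give $\phi$ independent $\mathcal N(0,R^2)$ coordinates in an orthonormal basis of $E$, and discard the event $\|\phi\|_2>\log n$. Since $d\lesssim\log n$, we have $\|\phi\|_2\le\frac12\log n$ with probability tending to one. It suffices to bound the resulting Bayes risk from below for an arbitrary sequence of units $i=i_n$.

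**Step 2: one-dimensional slices.** Fix $v>0$ and take $u$ from Lemma S2D. Write $\phi=\phi'+\theta u$ with $\phi'\perp u$, so that $\theta\sim\mathcal N(0,R^2)$ is independent of $\phi'$. Condition on $\phi'$ with $\|\phi'\|_2\le\frac12\log n$, and restrict to $|\theta|\le\Theta$ for a fixed $\Theta$. The limits below hold along every sequence of such $\phi'$.

Relative to $\theta=0$, one observation $V_j$ has likelihood ratio

$$\frac{1+\theta s(V_j)/\sqrt n}{1+\theta\,\mathbb E_0s/\sqrt n},\qquad s(w)=\frac{e^{-cw}u(w)}{g_{\phi'}(w)} .$$

The coefficient bound of Step 1 gives $\|s\|_\infty/\sqrt n\to0$. Since $2c>\tau_0$, the function $w^{a-1}e^{-2cw}/g_0(w)$ is bounded and continuous. The localization of $u$ therefore gives

$$\mathbb E_0s\to0,\qquad\mathbb E_0s^2\to I_v:=v^{a-1}e^{-2cv}/g_0(v).$$

By Taylor expansion and Lindeberg's theorem, the log-likelihood ratio of $(V_j)_{j\ne i}$ is $\theta\Xi_n-\theta^2I_v/2+o_P(1)$, uniformly in $|\theta|\le\Theta$. Here $\Xi_n\Rightarrow\mathcal N(0,I_v)$.

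Let $\mathcal L_n$ be this likelihood ratio and $\pi_R$ the prior density of $\theta$. The smallest Bayes risk for $\theta$ under absolute loss is

$$\mathbb E_0\inf_x\int_{-\Theta}^\Theta|x-\theta|\,\mathcal L_n(\theta)\pi_R(\theta)\,d\theta .$$

By continuous mapping and Fatou's lemma, its limit inferior is at least the same expression in the Gaussian limit experiment. As $\Theta\to\infty$, that expression increases to the posterior mean absolute deviation

$$\sqrt{2/\pi}\,(I_v+R^{-2})^{-1/2}.\tag{S12}$$

**Step 3: the p-value along a slice.** Write $P_\theta$ for the oracle p-value function under $G_{\phi'+\theta u}$. It can be computed from (2) with the unnormalized function (S11). The denominator equals $g_{\phi'}(v)(1+\theta\gamma_n)$, where

$$\gamma_n=\frac{s(v)}{\sqrt n}\sim t_n\sqrt{\frac{I_v\,\varrho(v)}{f_{G_0}(v)}} .$$

The numerator involves $u$ only on $[v+z^2/2,\infty)$, where $u\to0$ uniformly. Hence, uniformly in $|\theta|\le\Theta$ and in $|z|$ bounded away from zero,

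$$P_\theta(z,v)=P_0(z,v)(1-\theta\gamma_n)+o(\gamma_n).\tag{S13}$$

Also, $P_0(z,v)\to P_{G_0}(z,v)$.

By (S13), any estimate of $P_\theta(z,v)$ defines an estimate $\hat\theta$ for which the loss is $P_0(z,v)\gamma_n|\hat\theta-\theta|+o(\gamma_n)$. Now apply (S12) and average over $\phi'$. For each fixed $z\ne0$ and $v$, the Bayes risk at $(Z_i,V_i)=(z,v)$, divided by $t_n$, has limit inferior at least

$$P_{G_0}(z,v)\sqrt{\frac{2\varrho(v)}{\pi f_{G_0}(v)}}\;\Big(1+\frac1{R^2I_v}\Big)^{-1/2}.\tag{S14}$$

The null density of $(Z_i,V_i)$ under $G_\phi$ is at least $1/\Lambda_\phi$ times that under $G_0$. Integrate (S14) against the latter by Fatou's lemma, and let $R\to\infty$. Since $P_{G_0}$ is uniform given $V_i$, we obtain the lower bound $\{J(G_0)/2-o(1)\}t_n$.

**Step 4: calibration.** Given $\mathbf S$ with $V_i=v$, a separated rule rejects at level $\zeta$ when $|Z_i|$ exceeds some $\hat z\in[0,\infty]$. Thus $\Delta_i(\zeta)\ge|P_\theta(\hat z,v)-\zeta|$.

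Consider the interval $\{z\ge0:|P_0(z,v)/\zeta-1|\le(\Theta+1)\gamma_n\}$. For large $n$ it is bounded away from zero, and by (S13) it contains the root of $P_\theta(\cdot,v)=\zeta$ for every $|\theta|\le\Theta$. Projecting $\hat z$ onto it therefore does not increase the loss.

After projection, put $\hat\theta=\{P_0(\hat z,v)/\zeta-1\}/\gamma_n$. The loss is $\zeta\gamma_n|\hat\theta-\theta|+o(\gamma_n)$. So (S14) holds with $\zeta$ in place of $P_{G_0}(z,v)$, and integration gives the lower bound $\{\zeta J(G_0)-o(1)\}t_n$.

Letting $c\downarrow\tau_0/2$ and $\eta\downarrow0$, and using (S1) and (S5), proves Theorem 1a.

**Step 5: Remark 2.** Steps 1–3 do not use monotonicity of the rule, and they allow external randomization. For the truncated loss, integrate (S14) only over $\{P_{G_0}<\zeta\}$. This replaces $1/2$ by $\zeta^2/2$.

For an arbitrary rule, take $\mu_1=0$, draw the other means independently from $\mathcal N(0,s_0^2)$, and let $s_0\to\infty$ with $n$ fixed. The total variation distance between the law of $(Z_j)_{j\ge2}$ given $\boldsymbol\sigma$ and $\mathcal N(0,s_0^2)^{\otimes(n-1)}$ tends to zero, uniformly in $\boldsymbol\sigma$. In the limit these statistics act only as external randomization. ∎

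### C.3 Proof of Theorem 1*

For the upper bound, repeat Supplement C.1 with $G=G(\boldsymbol\sigma)$. Steps 1–3 use only the independence of the $V_j$ and their average density. Omitting unit $i$ adds $O(1/n)$ to the bias and a factor $1+O(1/n)$ to the variance bounds. These steps therefore hold with each expectation replaced by its maximum over $i$. In Step 4, average over $i$. The average law of $(Z_i-\mu_i,V_i)$ is the null law in (1) under $G(\boldsymbol\sigma)$, so the same bound on the p-value error follows.

For the lower bound, take $\boldsymbol\mu=\mathbf 0$. Apply Lemma S1 with $(N,g)=(N_{G(\boldsymbol\sigma)},g_{G(\boldsymbol\sigma)})$ and $(\widehat N,\hat g)=(N_G,g_G)$. This gives

$$\frac1n\sum_i\mathbb E_{\boldsymbol\sigma}\big|P_G-P_{G(\boldsymbol\sigma)}\big|(Z_i,V_i)\lesssim\iint v^{a-1}e^{-z^2/(2U)}\big\{|N_G-N_{G(\boldsymbol\sigma)}|+|g_G-g_{G(\boldsymbol\sigma)}|\big\}\,dz\,dv .$$

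Now draw $\sigma_i^2\overset{\rm iid}\sim G$. Both differences on the right are centered averages of independent terms of size $O(e^{-\tau_0v})$, so the right side has mean $O(n^{-1/2})$. Hence

$$\sup_{\boldsymbol\sigma}\mathcal R_n(\widehat P;\boldsymbol\sigma,\mathbf 0)\ge\sup_G\mathcal R_n(\widehat P;G,\mathbf 0)-O(n^{-1/2}),$$

and Theorem 1a applies. ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 5

For a null unit, $Y_j=V_j+Z_j^2/2$ has density $y^{a-1/2}g^+(y)$, where $g^+(y)=\mathbb E_G[\tau^{a+1/2}e^{-\tau y}]/\Gamma(a+\frac12)$. Put $C_a=\Gamma(a+\frac12)/\{\sqrt\pi\,\Gamma(a)\}$. Direct integration, as in Proposition 11 of IS, gives

$$N(z,v)=C_a\int_{z^2/2}^\infty w^{-1/2}g^+(v+w)\,dw,\qquad g(v)=N(0,v).\tag{S15}$$

**Upper bound.** Fix $0<c<(\frac12-\beta)\tau_0$ and take $\kappa T\sim\log n$. Let $\phi_z(w)=w^{-1/2}e^{-cw}\mathbf 1(w>z^2/2)$, and extend $\Pi$ to $L^1$ through its kernel. By Lemma S2A and duality, $\|\Pi\phi\|_2\le\sqrt T\|\phi\|_1$. Splitting $\phi_z$ at $w=1/T$ then gives $\|\Pi\phi_z\|_2^2\lesssim\log T$ for all $z$. Define

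$$\widehat N(z,v)=\frac{C_a}{n-1}\sum_{j\ne i}(\Pi\phi_z)(Y_j-v)\,e^{c(Y_j-v)}\,Y_j^{1/2-a}\,\mathbf 1(v<Y_j\le U\log n).$$

First suppose that all units $j\ne i$ are null. There are three sources of error.

- The projection causes bias $O(e^{-\tau_0v}n^{-1+o(1)})$, by Lemma S2B.
- The truncation causes bias $O(\sqrt{\log T}\,e^{-cv}n^{-(1-cU)})$, by Cauchy–Schwarz.
- The variance is $O(v^{1/2-a}e^{-\tau_0v}\log T/n)$.

Every summand is $O(\sqrt{T\log T}\,n^{cU}v^{1/2-a}e^{-cv})$, and $cU+\beta<1/2$. So $n^\beta$ nonzero means change $\widehat N$ by only $o(n^{-1/2})\,v^{1/2-a}e^{-cv}$. Altogether, uniformly in $z$,

$$\mathbb E|\widehat N(z,v)-N(z,v)|\lesssim(1+v^{1/2-a})e^{-cv}\sqrt{\log T/n}.$$

Apply Lemma S1 with $\hat g(v)=\widehat N(0,v)$ and $[p_-,p_+]=[0,1]$, and integrate against $v^{a-1}dv$.

**Lower bound.** Let $\boldsymbol\mu=\mathbf 0$. Then $(Y_j)_{j\ne i}$ is sufficient for the data of the units other than $i$. Use Step 1 of Supplement C.2 with $G_0=\delta_U$ and $R=1$, perturbing $g^+$ instead of $g$ in (S11).

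For *any* unit vector $u\in E$, consider the slice $\phi'+\theta u$, $|\theta|\le1$. Since $y^{a-1/2}e^{-2cy}/g_0^+(y)$ is bounded, the laws of $Y_j$ at $\theta$ and $-\theta$ have squared Hellinger distance $O(1/n)$. The total variation distance between their $(n-1)$-fold products is therefore bounded away from one.

By (S15), moving from $0$ to $\theta$ changes the unnormalized $g(v)$ by $\theta C_an^{-1/2}e^{-cv}F_u(v)$, where

$$F_u(v)=\int_0^\infty w^{-1/2}e^{-cw}u(v+w)\,dw .$$

For $|z|\ge1$, it changes $N(z,v)$ by only $O(|\theta|n^{-1/2})$, by Cauchy–Schwarz.

Let $F(v)=\max_uF_u(v)^2=\sum_kF_{u_k}(v)^2$, where $(u_k)$ is an orthonormal basis of $E$. Extend the $u_k$ by zero to the negative axis. The two-sided Laplace transform of $F_u$ is $\sqrt{\pi/(c-p)}$ times that of $u$. Plancherel's theorem and (S3) give

$$\int_{\mathbb R}F(v)e^{-cv}dv=\frac1{2c}\int_{\mathbb R}\frac{1-|\mathcal B(c/2+iy)|^2}{|c/2+iy|}\,dy\gtrsim\log T .$$

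The last step holds because $|\mathcal B(c/2+iy)|^2\le\exp[-cT/\{(c+B)^2+y^2\}]$, which is bounded away from one for $|y|\le\sqrt T$.

For $v<0$, Bessel's inequality gives $F(v)\le\int_{|v|}^\infty w^{-1}e^{-2cw}dw$, so the negative axis contributes $O(1)$. For $v>0$, splitting at $w=1/T$ gives $F(v)\lesssim\log T$. Consequently there is a fixed $\delta>0$ such that $F\ge\delta\log T$ on a subset of $[\delta,1/\delta]$ of measure at least $\delta$.

For $v$ in this subset and $1\le|z|\le2$, take the maximizing $u$. Then

$$|P_\theta(z,v)-P_{-\theta}(z,v)|\gtrsim|\theta|\sqrt{\log T/n}.$$

Le Cam's two-point inequality, averaged over $\theta$ and $\phi'$, bounds the Bayes risk at $(z,v)$ below by a constant multiple of $\sqrt{\log T/n}$. These pairs $(z,v)$ have probability bounded away from zero, and $\log T\sim\log\log n$. ∎

### D.2 Proof of Theorem 6

**Lemma S3.** *Let $\mathcal I\subset[1,\infty)$ be a compact interval. Every continuous function on $\mathcal I$ is a uniform limit of polynomials $\sum_kc_ky^k$ with $\sum_kc_k^2\to0$.*

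*Proof.* We show that the pairs (polynomial, coefficient sequence) are dense in $C(\mathcal I)\times\ell^2$. Otherwise, the Hahn–Banach theorem gives a nonzero signed measure on $\mathcal I$ with square-summable moments. Its Cauchy transform extends analytically to $|p|>1$. By Stieltjes inversion, the measure is concentrated at $1$. Its moments are then constant, and hence zero, which is a contradiction. ∎

**The case $U\le2L$.** Fix a small $\varepsilon>0$. The implied constants below do not depend on $\varepsilon$. Write $v=\ell+s$ with $\ell$ an integer and $s\in[0,1)$. Then

$$N(z,v)=\vartheta_\ell(\phi):=\mathbb E_G[\phi(\tau)\tau^ae^{-\tau\ell}]/\Gamma(a),\qquad\phi(\tau)=2\bar\Phi(|z|\sqrt\tau)e^{-\tau s}.$$

These functions $\phi$ form a totally bounded subset of $C[\tau_0,\tau_1]$. Let $\mathcal F$ be a finite $\varepsilon$-net of it.

Because $U\le2L$, we have $e^{\tau-\tau_1/2}\ge1$ on $[\tau_0,\tau_1]$. For each $\phi\in\mathcal F$, Lemma S3 therefore provides finitely many coefficients with

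$$\sup_\tau\Big|\frac{1-e^{-\tau}}\tau\sum_kc_ke^{k(\tau-\tau_1/2)}-\phi(\tau)\Big|\le\varepsilon,\qquad\sum_kc_k^2\le\frac{\varepsilon^4}{|\mathcal F|}.$$

Choose an integer $\ell_0$ exceeding twice all the degrees, and so large that $(\log f_G)'\le-\tau_0/2$ on $[\ell_0,\infty)$ for every $G$. For $\ell\ge\ell_0$, put

$$\hat\vartheta_\ell(\phi)=\frac1n\sum_j\sum_kc_ke^{-k\tau_1/2}\,V_j^{1-a}\,\mathbf 1(\ell-k\le V_j<\ell-k+1).$$

Its bias is at most $\varepsilon g(\ell)$. The bins are disjoint and $g(\ell-k)\le e^{k\tau_1}g(\ell)$, so

$$\frac{\operatorname{Var}\hat\vartheta_\ell(\phi)}{g(\ell)^2}\le\frac{2^{a-1}\varepsilon^4}{|\mathcal F|\,nf(\ell)} .$$

Let $\ell_n$ be the largest integer with $nf(\ell_n)\ge\varepsilon$. The geometric decay of $f$ gives

$$\sum_{\ell=\ell_0}^{\ell_n}\frac1{nf(\ell)}\lesssim\frac1\varepsilon,\qquad\mathbb P\big[\max_jV_j\ge\ell_n+1\big]\lesssim\varepsilon .$$

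By Chebyshev's inequality, with probability $1-O(\varepsilon)$ all the estimates with $\phi\in\mathcal F$ and $\ell_0\le\ell\le\ell_n$ have error at most $2\varepsilon g(\ell)$. Estimate $N(z,v)$ and $g(v)=N(0,v)$ through the nearest members of $\mathcal F$. Since $g(v)\ge e^{-\tau_1}g(\ell)$, Lemma S1 yields estimates of $P_G(z,V_i)$ with error $O(\varepsilon)$, simultaneously for all $z$ and all $V_i\ge\ell_0$.

For $V_i<\ell_0$, plug in the prior whose marginal is closest in Kolmogorov distance to the empirical distribution of the $V_j$. The map from $G$ to this marginal is a continuous injection on the compact set $\mathcal G$. The plug-in estimate is therefore consistent, uniformly in $G$, $z$ and $v\le\ell_0$.

Taking running suprema in $|z|$, as in Algorithm 1, makes the rule separated without increasing its uniform error. That error bounds $\Delta_i(\zeta)$, because the oracle null p-value is uniform given $\mathbf S$. Hence $\limsup\mathcal D_n\lesssim\varepsilon$.

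**The case $U>2L$.** Let $v_n\to\infty$ solve $nv_n^{a-1}e^{-\tau_1v_n}=1$, and put $\varepsilon_n=e^{-(\tau_1-\tau_0)v_n}$. Compare $G_0=\delta_L$ with $G_1=(1-\varepsilon_n)\delta_L+\varepsilon_n\delta_U$, and denote their marginal densities by $f_0$ and $f_1$. Both densities give $[v_n,\infty)$ mass of order $1/n$. Since $\tau_1>2\tau_0$,

$$\int_0^{v_n}\frac{(f_1-f_0)^2}{f_0}\lesssim\varepsilon_n^2\,v_n^{a-1}e^{(\tau_1-2\tau_0)v_n}=\frac1n .$$

Thus $\int_0^{v_n}\sqrt{f_0f_1}\ge1-O(1/n)$. Also, $f_1\ge f_0/2$ gives $\int_{v_n}^\infty\sqrt{f_0f_1}\gtrsim1/n$.

Let $\mathcal E$ be the event that exactly one $V_j$ exceeds $v_n$. By Cauchy–Schwarz,

$$\int_{\mathcal E}\min(f_0^{\otimes n},f_1^{\otimes n})\ge\frac12\Big\{n\int_{v_n}^\infty\!\sqrt{f_0f_1}\;\Big(\int_0^{v_n}\!\sqrt{f_0f_1}\Big)^{n-1}\Big\}^2\gtrsim1 .$$

For $v\ge v_n$, the posterior probability of $\sigma^2=U$ under $G_1$ is bounded away from zero. So there is a fixed $\delta>0$ such that

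$$|P_{G_0}(z,v)-\zeta|+|P_{G_1}(z,v)-\zeta|\ge\delta\qquad\text{for all }z\in[0,\infty],\ v\ge v_n .$$

On $\mathcal E$, apply this to the level-$\zeta$ critical value of the unit with $V_j>v_n$. For every separated rule we obtain

$$\mathbb E_{G_0}\max_i\Delta_i(\zeta)+\mathbb E_{G_1}\max_i\Delta_i(\zeta)\gtrsim\delta .\qquad∎$$
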